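# Polynomial-Time Pastification of Counter-Free Automata via Short Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pastification turns a specification over finite traces into an equivalent formula of pure past temporal logic. Geatti, Montali and Rivkin pastified the patterns of DECLARE one by one. The known general constructions, which start from a counter-free automaton, are exponential. We prove three results. First, the Krohn–Rhodes theorem holds with polynomially many components. For a counter-free DFA with $n$ states, $O(n^3\log^2 n)$ flip-flops suffice; for arbitrary DFAs, the polynomial bound uses the classification of finite simple groups. Second, every counter-free automaton, deterministic or not, can be pastified in polynomial time, provided that formulas are represented with shared subformulas. Third, this fails for symbolic automata: there are LTLf formulas of length $O(n)$, with symbolic DFAs of size $O(n)$, whose pastifications all have at least $2^{n-1}-1$ distinct temporal subformulas.

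## 1 Introduction

Linear Temporal Logic over finite traces (LTLf) is a standard language for specifying terminating processes. Its reactive synthesis problem is 2EXPTIME-complete [8], and its deterministic automata can be doubly exponential. The pure past fragment has the same expressive power and singly exponential deterministic automata [7]. It is therefore important to know which specifications can be rewritten in that fragment, or *pastified*, at a small cost.

Geatti, Montali and Rivkin [9] followed this route for the process modelling language DECLARE. They found a pastification for each of its patterns and compiled the result into a symbolic automaton, obtaining a singly exponential synthesis algorithm. They also observed that polynomial pastification does not extend to all of LTLf. This leaves open what makes a constraint cheap to pastify. The DECLARE patterns have small explicit automata, and DECLARE models have small symbolic ones. Is either property sufficient?

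The general route from automata to past formulas is due to Maler and Pnueli [13,14]. It decomposes a counter-free automaton into a cascade of reset components, by the Krohn–Rhodes theorem [12], and describes the cascade by a formula. There are two obstacles to efficiency. The known bounds on the number of components are exponential in the number of states (see [3,13], and [5] for a study of this parameter). Moreover, even a short cascade can have exponentially large transition tables, which the formula inherits [4]. The direct translation of Wilke [20] gives no polynomial bound either.

*In this paper we show that a small explicit counter-free automaton always suffices for pastification, and that a small symbolic one does not.* Our contribution has three parts.

First, we show that every counter-free DFA with $n$ states is simulated by a cascade of $O(n^3\log^2 n)$ flip-flops (Theorem 1). Using the classification of finite simple groups, we also obtain a polynomial number of prime components for arbitrary DFAs (Theorem 2). This is compatible with the exponential lower bound of [14], which counts the global states of a cascade.

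Second, and this is our main result, we pastify any counter-free NFA in polynomial time (Theorem 3). The same holds for the translation into future LTLf. Formulas are represented with shared subformulas, so their size is the number of *distinct* subformulas. This is the measure that governs the symbolic construction of [9]. We claim no polynomial bound for formulas written out as trees.

Third, we exhibit LTLf formulas of linear length, over general traces, that have symbolic DFAs of linear size and only exponential pastifications (Theorem 4). Pastification is thus an incomplete method for obtaining singly exponential automata.

The first result combines two known ideas. One is to factorize a word along Green's relations, as in Simon's factorization forests [18], which were used for Krohn–Rhodes decompositions in [2]. We measure progress by Jecker's regular length [11]; shallow factorizations based on that parameter appear in [10]. The other is the deterministic coin tossing of Cole and Vishkin [6], applied to strings as in [15]. It lets a cascade build a balanced parse of its input although the cascade cannot count. The second result needs a further idea: this parse can serve as a *clock*, along which a small past formula evaluates quantified Boolean formulas. The large transition tables are then computed while the trace is read, and need not be stored in the formula.

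Section 2 gives the background. Section 3 constructs short cascades, and Section 4 turns them into small formulas. Section 5 proves the lower bound for symbolic automata. Conclusions follow.

## 2 Background

### 2.1 Linear Temporal Logic over finite traces

Fix a finite set of propositions. The alphabet $\Sigma$ consists either of all its subsets (*general traces*) or of its singletons (*simple traces*, as in DECLARE). Positions of a trace are numbered from 1.

*Pure past* formulas are built from propositions with $\neg,\wedge,\vee$ and the operators $\mathsf Y$ and $\mathsf S$. The formula $\mathsf Y\phi$ holds at position $t$ if $t>1$ and $\phi$ holds at $t-1$. The formula $\phi\,\mathsf S\,\psi$ holds at $t$ if $\psi$ holds at some $s\le t$ and $\phi$ holds at $s+1,\dots,t$. *Future* formulas use the mirror operators $\mathsf X$ and $\mathsf U$, with the usual abbreviations $\mathsf F$ and $\mathsf G$. Pure past formulas are evaluated at the last position of a trace, and future formulas at the first.

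A *pastification* of $L\subseteq\Sigma^+$ is a pure past formula that defines $L$. The *size* of a formula is its number of distinct subformulas, and its *length* is its number of symbols. Algorithms output formulas as directed acyclic graphs.

### 2.2 Automata and monoids

An NFA has an explicit list of $n$ states, and its transitions are labelled by propositional formulas. We ignore acceptance of the empty word. A word $w$ induces a Boolean $n\times n$ matrix $\mu(w)$, and these matrices form the *transition monoid* $M$. The automaton is *counter-free* if $M$ is *aperiodic*, that is, if for some $\kappa\ge1$ we have $x^\kappa=x^{\kappa+1}$ for all $x\in M$. A regular language is definable in LTLf if and only if its minimal DFA is counter-free (see [20]). A *symbolic* DFA has Boolean state variables, with updates and acceptance given by Boolean formulas [9].

Let $M$ be a finite monoid. We write $x^\omega$ for the idempotent power of $x$, and call $x$ a *factor* of $y$ if $y\in MxM$. Green's relations $x\mathrel{\mathcal R}y$, $x\mathrel{\mathcal L}y$ and $x\mathrel{\mathcal J}y$ mean $xM=yM$, $Mx=My$ and $MxM=MyM$, respectively. We use two standard facts [16].

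- **(G1)** If $xy\mathrel{\mathcal J}x$ then $xy\mathrel{\mathcal R}x$. If $xy\mathrel{\mathcal J}y$ then $xy\mathrel{\mathcal L}y$.
- **(G2)** If $M$ is aperiodic, an element is determined by its $\mathcal R$-class and its $\mathcal L$-class.

Idempotents are partially ordered by setting $f\le e$ when $ef=fe=f$. The *regular length* $\lambda$ of $M$ is the largest number of idempotents in a chain.

**Proposition 1.** *Let $M$ be the transition monoid of an automaton with $n$ states.*

1. *For a DFA, $|M|\le n^n$, $\lambda\le n$, and $x^nx^\omega=x^n$ for all $x$. If $M$ is aperiodic, one can take $\kappa=n$.*
2. *For an NFA, $|M|\le2^{n^2}$ and $\lambda\le(n^2+n+2)/2$ [11]. If $M$ is aperiodic, one can take $\kappa=(n-1)^2+1$ [17].*

The first item holds because images shrink strictly along a descending chain of idempotent maps, and because $x^n$ maps every state to a periodic point of $x$.

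### 2.3 Cascades and circuits

A *cascade of flip-flops* is a deterministic machine whose state is a tuple of bits $s_1,\dots,s_c$, with given initial values. On each letter, the bit $s_i$ is kept, set to 0, or set to 1. The choice depends only on the letter and on the old values of $s_1,\dots,s_{i-1}$.

A cascade *simulates* an automaton if its state after any word $w$ determines $\mu(w)$. In that case $M$ divides the wreath product of the components, which is the conclusion of the Krohn–Rhodes theorem.

We describe cascades by circuits. A *circuit* is a finite list of Boolean *signals*, each of which has a value at every position of the input word. There are two kinds of signal.

- A *gate* is an arbitrary function of the current letter and the current values of earlier signals.
- A *latch* $\mathrm{last}(E,x)$ is formed from earlier signals $E$ and $x$. Its value at $t$ is the value of $x$ at the last position $s<t$ where $E$ holds. If there is no such position, it takes a prescribed default value, which is 0 unless stated otherwise.

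We abbreviate $\mathrm{last}(\top,x)$ to $\mathrm{prev}(x)$, and apply both operations bitwise to tuples. A circuit is *elementary* if its gates are constants, propositions, and the connectives $\neg,\wedge,\vee$.

**Lemma 1.**

1. *The latches of a circuit form a cascade of flip-flops, whose state after $t-1$ letters consists of their values at position $t$.*
2. *A signal of an elementary circuit is defined by a pure past formula of size linear in the circuit.*
3. *A pure past formula with $c$ distinct temporal subformulas is a signal of a circuit with $c$ latches.*

*Proof.* For the first item, the arguments of a latch are functions of the letter and of earlier latches. For the second, $\mathrm{last}(E,x)$ equals $\mathsf Y(\neg E\,\mathsf S\,(E\wedge x))$; the default 1 is obtained by negating both $x$ and the result. For the third, $\mathsf Y\phi$ equals $\mathrm{prev}(\phi)$, and $\phi\,\mathsf S\,\psi$ equals $\psi\vee(\phi\wedge\mathrm{last}(\psi\vee\neg\phi,\psi))$. ∎

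A circuit can be *run on the positions where a signal $F$ holds*, by replacing each $\mathrm{last}(E,x)$ with $\mathrm{last}(F\wedge E,x)$. At those positions it behaves as it would on the corresponding subword.

## 3 Short Cascades

Fix a finite monoid $M$, and encode its elements injectively by strings of $b\ge1$ bits. We want a circuit that reads a word $x_1x_2\cdots$ over the alphabet $M$ and computes the product $x_1\cdots x_t$ at position $t$. In this section we count latches and allow arbitrary gates. Until Section 3.3, $M$ is aperiodic.

### 3.1 Parsers

**Definition 1 (Parser).** A *parser* is a circuit over the alphabet $M$ with a Boolean signal $E$ and $M$-valued signals $y$ and $r$. It *emits* $y$ at the positions where $E$ holds. For every input there must be nonempty words $B_1,B_2,\dots$, called *blocks*, with the following properties.

1. The $j$-th emitted element is the product of $B_j$.
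2. If $j$ elements are emitted at positions up to and including $t$, then $B_1\cdots B_j$ is a prefix of the word $x_1\cdots x_t$, and the value of $r$ at $t$ is the product of the rest of that word.

Two parsers $(E_1,y_1,r_1)$ and $(E_2,y_2,r_2)$ are *composed* by running the second on the positions where $E_1$ holds, with input $y_1$. The composition emits $y_2$ when $E_1\wedge E_2$ holds. Its remainder is $\tilde r_2r_1$, where $\tilde r_2$ is $r_2$ if $E_1$ holds, and otherwise is $\mathrm{last}(E_1,r_2)$ with the identity as default. The result is a parser with $b$ additional latches.

Our basic parsers all have the following form. A signal $\mathit{cut}$, false at position 1, marks the positions where a new block starts. The signal $r$ is the product of the current block, up to and including the current letter. We then take $E=\mathit{cut}$ and $y=\mathrm{prev}(r)$.

A parser is *halving* if all its blocks have at least two letters and it emits neither at position 1 nor at two consecutive positions. We cannot simply cut at every second position, because flip-flops cannot count modulo 2. We let the letters determine the cuts.

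**Lemma 2.** *There is a halving parser with $O(b+\kappa)$ latches. Given a Boolean circuit for multiplication in $M$, the parser can be built from the input bits with elementary gates, in time polynomial in $b$, $\kappa$ and the size of that circuit.*

*Proof.* We compose two parsers.

The first cuts at $t>1$ when $x_t\ne x_{t-1}$, so its blocks are maximal runs of equal letters. Put $A_1=\top$ and $A_{j+1}=\neg\mathit{cut}\wedge\mathrm{prev}(A_j)$ for $j<\kappa$. Then $A_j$ holds exactly when the current run has at least $j$ letters. By aperiodicity, $r=x_t^{\,j}$ for the largest such $j\le\kappa$. Together with each emitted product, we pass on the code of the repeated letter as its *colour*. Consecutive colours are different.

The second parser first shortens the colours, as in [6]. Suppose that the colours $c_1,c_2,\dots$ have $m\ge4$ bits. For $i>1$, let $p_i$ be the first index at which $c_i$ and $c_{i-1}$ differ, and let $p_1$ be any fixed index. Replace $c_i$ by the pair formed by $p_i$ and the bit of $c_i$ at $p_i$.

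Consecutive colours remain different: if $p_i=p_{i+1}$, the two bits differ by the definition of $p_{i+1}$. This step uses $O(m)$ latches and leaves colours of $\lceil\log_2m\rceil+1<m$ bits. Repeating it gives colours in $\{0,\dots,7\}$ with $O(b)$ latches in total.

Now cut at $i\ge3$ when $c_{i-2}<c_{i-1}>c_i$. There is no cut at 1 or 2, and no two cuts are adjacent. Hence this parser is halving, and so is the composition.

Within a block the colours have no interior local maximum, so they strictly decrease and then strictly increase. A block therefore has at most 15 letters. Its product can be computed from the last 15 letters and cut flags, using $O(b)$ latches.

All the gates used are comparisons, selections and multiplications, which gives the second claim. ∎

### 3.2 Cascades for counter-free automata

A fixed number of halving parsers need not exhaust an arbitrarily long word. A second parser handles the long stretches that stay in one $\mathcal J$-class. Call a pair $(x,x')$ *linked* if $x\mathrel{\mathcal J}xx'\mathrel{\mathcal J}x'$.

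**Lemma 3.** *There is a parser with $O(b)$ latches that cuts at $t>1$ exactly when $(x_{t-1},x_t)$ is not linked.*

*Proof.* Suppose that all consecutive pairs in $x_s,\dots,x_t$ are linked. We claim that $x_s\cdots x_t\mathrel{\mathcal L}x_t$. This is trivial for $s=t$. Otherwise, induction and (G1) give
$$x_s\cdots x_{t-1}x_t\ \mathrel{\mathcal L}\ x_{t-1}x_t\ \mathrel{\mathcal L}\ x_t,$$
since $\mathcal L$ is preserved by right multiplication. Dually, $x_s\cdots x_t\mathrel{\mathcal R}x_s$. By (G2), the product is a function of $x_s$ and $x_t$. So it suffices to store the previous letter and the first letter of the current block. ∎

To measure progress, define the *depth* $d(x)$ as the largest $d$ for which there are idempotents $e_1>\dots>e_d$ with $e_d$ a factor of $x$. We have $1\le d(x)\le\lambda$, and $d(x)\le d(y)$ whenever $x$ is a factor of $y$.

**Lemma 4.** *If $x$ is a factor of an idempotent $f$ and $d(x)\ge d(f)$, then $x\mathrel{\mathcal J}f$.*

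*Proof.* Take a chain that witnesses $d(x)$, and let $e$ be its last element. Then $e$ is a factor of $f$, say $f=uev$. Put $g=evfue$. Direct calculation gives $g^2=g$, $eg=ge=g$ and $ugv=f$.

If $g\ne e$, appending $g$ to the chain shows that $d(f)>d(x)$, contrary to the hypothesis. Hence $g=e$. So $f$ is a factor of $e$, and therefore of $x$. ∎

A *phase* is the parser of Lemma 3 followed by $b+1$ halving parsers.

**Lemma 5.** *If all input letters of a phase have depth at least $\delta$, then all elements it emits have depth at least $\delta+1$.*

*Proof.* An emitted element has the form $z=y_1\cdots y_m$, where the $y_i$ are the products of consecutive blocks of the first parser and $m\ge2^{b+1}\ge2|M|$. Suppose that $d(z)\le\delta$.

Two of the products $y_1\cdots y_{2i}$ with $0\le i\le|M|$ coincide, say for $i<j$. Put $p=y_1\cdots y_{2i}$ and $u=y_{2i+1}\cdots y_{2j}$. Then $pu=p$, and so $pf=p$ for $f=u^\omega$. Thus $f$ is a factor of $z$, and $d(f)\le\delta$.

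Let $x$ be the last letter of the block of $y_{2i+1}$, and let $x'$ be the first letter of the block of $y_{2i+2}$. The elements $x$, $x'$ and $xx'$ are factors of $f$ and have depth at least $\delta$. By Lemma 4, all three are $\mathcal J$-equivalent to $f$. Hence $(x,x')$ is linked. But the first parser cut between these two letters, a contradiction. ∎

**Theorem 1.** *For every finite aperiodic monoid $M$, there is a cascade of $O(\lambda\,b\,(b+\kappa))$ flip-flops over the alphabet $M$ whose last $b$ bits hold the product of the letters read. In particular, a counter-free automaton with $n$ states is simulated by $O(n^3\log^2n)$ flip-flops if it is a DFA, and by $O(n^6)$ flip-flops if it is an NFA.*

*Proof.* Compose $\lambda$ phases. By Lemma 5, an emitted element would have depth greater than $\lambda$, so nothing is emitted. The remainder $r$ is therefore the product of the whole prefix.

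Each phase has $O(b(b+\kappa))$ latches. Add the latches $\mathrm{prev}(r)$, with the identity as default, and apply Lemma 1. For an automaton, feed the cascade with $\mu(a)$ on each letter $a$ and use Proposition 1. ∎

### 3.3 Cascades for arbitrary automata

To treat all DFAs, we also allow *group components*. The state of such a component is an element of a finite group. On each letter, it is multiplied on the right by an element that depends on the letter and on the old states of earlier components. The Krohn–Rhodes theorem requires these groups to be simple and to *divide* $M$, that is, to be quotients of subgroups of $M$.

**Theorem 2.** *Every DFA with $n$ states is simulated by a cascade of $n^{O(1)}$ components, each of which is a flip-flop or a simple group dividing its transition monoid.*

*Proof.* Let $n\ge2$ and $b=n\lceil\log_2n\rceil$. Let $\mathcal P$ be the set of simple groups dividing $M$, up to isomorphism. Their orders divide $n!$, which is at most $2^b$. By the classification of finite simple groups, with finitely many exceptions each of them is cyclic of order at most $n$, alternating of degree at most $n$, or in one of finitely many families of Lie type. In the last case it is determined by its family, its characteristic (at most $n$), and its rank and field degree (both $O(b)$). Thus $|\mathcal P|=O(nb^2)$.

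We admit group components as signals in circuits. To run one on selected positions, multiply it by the identity at the other positions.

*Products in a subgroup.* Suppose that earlier signals specify cuts, a subgroup $H$ of $M$ that is constant on each block, and an element $g\in H$ at each position. We show how to compute the product of these elements over the current block. Use $b$ layers of components, each containing one copy of every group in $\mathcal P$.

We apply the usual Krasner–Kaloujnine coordinates. For each $H$, fix a composition series $H=H_0\rhd\dots\rhd H_\ell=1$, where $\ell\le b$, and fix coset representatives of $H_i$ in $H_{i-1}$. Every element of $H$ is uniquely a product $t_\ell\cdots t_1$ of representatives. Right multiplication by $g=g_0$ is described by the equations
$$t_i\,g_{i-1}=g_i\,t_i',\qquad g_i\in H_i,$$
where $t_i'$ is the new representative. So the $i$-th coordinate, viewed in $H_{i-1}/H_i$, is multiplied by an element that depends only on $g,t_1,\dots,t_{i-1}$.

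Let the copy of $H_{i-1}/H_i$ in layer $i$ perform this update, and leave the other components unchanged. Store all component values at the start of each block, using $O(b^2|\mathcal P|)$ latches. If the values at the start encode $h\in H$, and the values after the current update encode $h'$, then the required product is $h^{-1}h'$.

*The parsers.* Aperiodicity was used only to compute $r$ in two places.

The first is a run of $j$ copies of $x$, in Lemma 2. For $j<n$ we use the flags $A_1,\dots,A_n$ as before. For $j\ge n$ we have $x^j=(xx^\omega)^j$, which is a product in the cyclic group generated by $xx^\omega$.

The second is Lemma 3. The letters and prefix products of a block still lie in one $\mathcal J$-class $J$. If $J$ contains no idempotent, the block has a single letter. Otherwise, Rees' theorem [16] writes the elements of $J$ as triples $(i,g,j)$, with $g$ in a subgroup $H$ of $M$. Products that stay in $J$ satisfy
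$$(i,g,j)(i',g',j')=(i,\;g\,p_{ji'}\,g',\;j'),$$
where $p_{ji'}\in H$ depends only on $j$ and $i'$. The outer coordinates of a block product come from its first and last letters. The middle coordinate is a product in $H$ of elements determined by the current letter, the previous letter and the cuts.

Thus the construction above computes $r$ in both places. Lemmas 4 and 5 do not use aperiodicity. The proof of Theorem 1 now gives $O(nb)$ parsers, each with $O(b^2|\mathcal P|+b)$ components. ∎

## 4 Efficient Pastification

Theorem 1 bounds the number of temporal subformulas of a pastification, but not yet its size. The gates in Lemma 3 test Green's relations and search for elements of $M$. This can be done in polynomial space, but we do not know small Boolean circuits for it.

We get around the difficulty by using the time that passes along the trace. After $h$ halving parsers, emissions are at least $2^h$ positions apart. This is enough time to evaluate a formula with $h$ Boolean quantifiers.

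### 4.1 The trace as a clock

Compose $h$ halving parsers. Let $E_k$ be the emission signal of the composition of the first $k$, and let $E_0=\top$. Splitting the trace after every position where $E_k$ holds gives intervals, which we call *$k$-periods*. By the halving property, for $k\ge1$ a $k$-period that ends with $E_k$ consists of at least two $(k-1)$-periods, each ending with $E_{k-1}$.

**Lemma 6.** *Let $\Theta(u)=Q_hz_h\cdots Q_1z_1\,\theta(u,z_1,\dots,z_h)$ be a quantified Boolean formula. Suppose that $u$ is a tuple of signals that is constant on each $h$-period. With $O(|\theta|+h)$ further latches and elementary gates, one obtains a signal that equals $\Theta(u)$ whenever $E_h$ holds.*

*Proof.* For $1\le k\le h$, put
$$Z_k=\mathrm{last}(E_{k-1},\neg E_k).$$
This signal is false throughout the first $(k-1)$-period of each $k$-period, and true throughout the others. In particular, $Z_{k+1},\dots,Z_h$ are constant on each $k$-period. Define
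$$V_0=\theta(u,Z_1,\dots,Z_h),\qquad V_k=\mathrm{last}(E_{k-1}\wedge\neg Z_k,\,V_{k-1})\ \circ_k\ V_{k-1},$$
where $\circ_k$ is $\vee$ if $Q_k$ is existential, and $\wedge$ otherwise.

We show by induction on $k$ that, whenever $E_k$ holds,
$$V_k=Q_kz_k\cdots Q_1z_1\,\theta(u,z_1,\dots,z_k,Z_{k+1},\dots,Z_h).$$
The case $k=0$ is the definition. For $k>0$, let $E_k$ hold at $t$. Let $s<t$ be the end of the first $(k-1)$-period within the $k$-period that ends at $t$.

The latch in $V_k$ holds the value of $V_{k-1}$ at $s$. The signal $E_{k-1}$ holds at both $s$ and $t$, and the signals $u,Z_{k+1},\dots,Z_h$ agree at these positions. Finally, $Z_k$ is false at $s$ and true at $t$. By induction, the two arguments of $\circ_k$ are the cases $z_k=0$ and $z_k=1$. This proves the claim, and $V_h$ is the required signal. ∎

### 4.2 A polynomial-time algorithm

**Theorem 3.** *Given a counter-free NFA $\mathcal A$, over general or simple traces, one can compute in polynomial time a pastification of its language, represented with shared subformulas.*

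*Proof.* Encode the elements of $M$ as Boolean matrices, so that $b=n^2$ and multiplication has a Boolean circuit of size $O(n^3)$. Let $\mathcal C$ be the cascade of Theorem 1, built with the bounds on $\lambda$ and $\kappa$ from Proposition 1. It has $c=O(n^6)$ flip-flops. On a letter $x\in M$, flip-flop $i$ is overwritten if a condition $\alpha_i(x,s_1,\dots,s_{i-1})$ holds, and its new value is then $\beta_i(x,s_1,\dots,s_{i-1})$.

*Step 1: describing the updates.* Given $\mathcal A$, membership of a matrix in $M$ is decidable in polynomial space: guess a word letter by letter and apply Savitch's theorem. By enumerating matrices, we can then test Green's relations in polynomial space, and find the element with a given $\mathcal R$-class and $\mathcal L$-class. On arguments for which no such element exists, we return the zero matrix.

The circuit that defines $\mathcal C$ has polynomially many gates, and all its other gates are computable in polynomial time. Hence $\alpha_i$ and $\beta_i$ are computable in polynomial space, uniformly in $\mathcal A$ and $i$.

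We now use the reduction of Stockmeyer and Meyer [19]. For a fixed polynomial-space predicate and a given input length, it constructs in polynomial time an equivalent prenex quantified Boolean formula whose free variables are the input bits. Fixing the bits that encode $\mathcal A$ and $i$ gives such formulas for all $\alpha_i$ and $\beta_i$. After adding dummy quantifiers, they all have the same polynomial number $h\ge1$ of quantifiers.

*Step 2: slowing down the input.* The transition labels of $\mathcal A$ compute the matrix of the current letter. Feed these matrices to a composition of $h$ halving parsers, with signals $E_h$, $y$ and $r$. By Lemma 2, this is an elementary circuit of polynomial size.

Number the $h$-periods from 1. Let $y_j$ be the element emitted at the end of period $j$, and let $y_0$ be the identity. The signal $\hat y=\mathrm{last}(E_h,y)$, with the identity as default, equals $y_{j-1}$ throughout period $j$.

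*Step 3: one step of $\mathcal C$ per period.* We define signals $\hat s_1,\dots,\hat s_c$ in this order, each constant on $h$-periods. Given the first $i-1$, apply Lemma 6 to $\alpha_i$ and $\beta_i$ with $u=(\hat y,\hat s_1,\dots,\hat s_{i-1})$. Call the resulting signals $\hat\alpha_i$ and $\hat\beta_i$, and put
$$\hat s_i=\mathrm{last}(E_h\wedge\hat\alpha_i,\ \hat\beta_i),$$
with the initial value of flip-flop $i$ as default.

This latch is written only at the ends of $h$-periods. So it is constant on each period, and it reads $\hat\alpha_i$ and $\hat\beta_i$ only where Lemma 6 guarantees their values. Its definition refers only to earlier signals, because $\mathcal C$ is a cascade.

By induction on $j$, throughout period $j$ the tuple $\hat s$ is the state of $\mathcal C$ after reading $y_0,\dots,y_{j-2}$ (the initial state if $j=1$). Its last $b$ bits therefore hold the product $\pi=y_0\cdots y_{j-2}$.

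*Step 4: acceptance.* Let $y'$ be $y$ when $E_h$ holds, and the identity otherwise. Then $\pi\,\hat y\,y'$ is the product of all elements emitted so far. By Definition 1,
$$\pi\,\hat y\,y'\,r=\mu(w),$$
where $w$ is the prefix of the trace that ends at the current position. The output signal is the disjunction of the entries of this matrix that lead from an initial state to a final state.

The whole circuit is elementary and is constructed in polynomial time. Lemma 1 turns it into the required formula. ∎

**Corollary 1.** *With shared subformulas, both an equivalent pure past formula and an equivalent future formula can be computed in polynomial time from:*

1. *any Boolean combination of constraints, each given by a counter-free NFA;*
2. *any DFA over an explicitly listed alphabet whose language is definable in LTLf.*

*Proof.* For the first item, pastify each constraint and combine the results. For the second, minimize the DFA, which makes it counter-free.

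For future formulas, reverse the automaton. This transposes its matrices and so preserves aperiodicity. Apply Theorem 3, and replace $\mathsf Y$ and $\mathsf S$ by $\mathsf X$ and $\mathsf U$. ∎

Polynomial pastification of declarative models therefore does not depend on a fixed catalogue of patterns. The constraints can be arbitrary counter-free automata supplied as part of the input.

## 5 Pastification of Symbolic Automata

A pure past formula has a symbolic DFA of linear size [9]. The converse fails for a simple reason: a symbolic DFA can count to $2^n$ with $O(n)$ bits, while a small temporal formula cannot. That example leaves open the case relevant to synthesis, where a short LTLf specification is also given. We show that the converse fails there too. The usual way to bound pastifications from below, through the size of the minimal DFA (compare [1]), can give only a linear bound in this situation.

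**Theorem 4.** *For every $n\ge2$ there is a language $L_n$ of general traces such that:*

1. *$L_n$ is defined by a future formula of length $O(n)$;*
2. *$L_n$ has a symbolic DFA with $2n+2$ state variables and size $O(n)$;*
3. *every pastification of $L_n$ has at least $2^{n-1}-1$ distinct temporal subformulas.*

*Proof.* Let $N=2^n$. We use propositions $\#,k_1,\dots,k_n,v_1,\dots,v_n$, so that every letter carries a *key* and a *value* in $\{0,\dots,N-1\}$. A letter containing $\#$ is a *declaration*, and $\langle a\rangle$ denotes a declaration with key $a$. A *table* $T$ is a word without declarations. We write $T(a)$ for the value of its first letter with key $a$, if there is one.

Let $L_n$ consist of the words
$$T_1\langle a_1\rangle\cdots T_m\langle a_m\rangle\qquad(m\ge1)$$
such that $a_1=0$ and $T_i(a_i)=a_{i+1}$ for all $i\le m$, where $a_{m+1}=0$. The word describes a chain of pointers, but each pointer is declared only after the table in which it is looked up.

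*The formula.* Put
$$K_\ell=\neg\#\,\mathsf U\,(\#\wedge k_\ell),\qquad K'_\ell=\neg\#\,\mathsf U\,(\#\wedge\mathsf XK_\ell).$$
Within $T_i\langle a_i\rangle$, these formulas give the bits of $a_i$ and $a_{i+1}$, respectively. Let $\mathit{match}=\bigwedge_\ell(k_\ell\leftrightarrow K_\ell)$ and
$$\mathit{ok}=(\neg\#\wedge\neg\mathit{match})\ \mathsf U\ \Big(\neg\#\wedge\mathit{match}\wedge\bigwedge_\ell(v_\ell\leftrightarrow K'_\ell)\Big).$$
Then $L_n$ is defined by the formula
$$\mathsf F(\#\wedge\neg\mathsf X\top)\ \wedge\ \bigwedge_\ell\neg K_\ell\ \wedge\ \mathit{ok}\ \wedge\ \mathsf G\big((\#\wedge\mathsf X\top)\to\mathsf X\,\mathit{ok}\big),$$
which has length $O(n)$.

*The symbolic DFA.* Use two $n$-bit registers $p,q$ and two flags $\mathit{found},\mathit{error}$, all initially zero.

- On a table letter with key $p$, if $\mathit{found}$ is false, copy the value to $q$ and set $\mathit{found}$.
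- On a declaration, set $\mathit{error}$ unless $\mathit{found}$ holds and the key is $p$. Then copy $q$ to $p$ and clear $\mathit{found}$.

The automaton accepts if the last letter is a declaration after which $p=0$ and $\mathit{error}$ is false. With the comparison between $p$ and the key shared, its size is $O(n)$.

*The lower bound.* Suppose that the state of a cascade of $c$ flip-flops determines membership in $L_n$. We show that $c\ge N/2$.

Say that a word $T_1\langle a_1\rangle\cdots T_m\langle a_m\rangle$ *points to* $a$ if $a_1=0$, $T_i(a_i)=a_{i+1}$ for $i<m$, and $T_m(a_m)=a$. Let $Z$ be a table that maps every key to 0. Appending $Z\langle a'\rangle$ to a word that points to $a$ gives a word of $L_n$ exactly when $a'=a$. So words that point to different numbers lead to different states of the cascade.

We claim that, for every $j\le\min(c,N/2-1)$, there are $N/2$ words that point to different numbers and lead to the same values of the first $j$ flip-flops. For $j=0$, take words of the form $T\langle0\rangle$.

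Suppose that the claim holds for some $j<\min(c,N/2-1)$. Denote the words by $w_a$, for $a$ in a set $A$ of size $N/2$, and let $\sigma$ be the common value of the first $j$ flip-flops. For each map $f$ from $\{0,\dots,N-1\}$ to itself, fix a table $T_f$ that represents it.

When $T_f$ is read from a state that begins with $\sigma$, the new values of the first $j$ flip-flops depend only on $f$. So does the overall action on flip-flop $j+1$, which is to keep it, set it to 0, or set it to 1. This divides the maps into at most $3\cdot2^j<2^{N/2}$ classes. Hence some class $\mathcal F$ contains more than a $2^{-N/2}$ fraction of all maps.

For some $a\in A$, the set $\{f(a):f\in\mathcal F\}$ has more than $N/2$ elements. Otherwise $\mathcal F$ would contain at most a $2^{-|A|}=2^{-N/2}$ fraction of all maps. Fix this $a$ and one declaration $\langle a\rangle$. The words $w_aT_f\langle a\rangle$, for $f\in\mathcal F$, lead to the same values of the first $j+1$ flip-flops. They point to more than $N/2$ different numbers, which proves the claim.

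If $c\le N/2-1$, the claim for $j=c$ gives two words that point to different numbers and lead to the same state. This is impossible, so $c\ge N/2$.

By Lemma 1, a pastification with $t$ temporal subformulas gives such a cascade with $t+1$ flip-flops, the last of which stores its truth value. Hence $t\ge2^{n-1}-1$. ∎

The bound is tight up to the constant in the exponent. Expanding the symbolic DFA and applying Corollary 1 gives a pastification of $L_n$ of size $2^{O(n)}$.

## 6 Conclusions

When subformulas are shared, every counter-free automaton can be pastified in polynomial time. The pattern-by-pattern pastification of DECLARE is thus a case of a general fact about constraints with small explicit automata. The construction also gives Krohn–Rhodes decompositions with polynomially many components. A short LTLf formula together with a small symbolic DFA does not guarantee a small pastification, so a direct symbolic construction can be exponentially smaller than any pure past formula.

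Two questions remain. The first is the optimal number of flip-flops for a counter-free DFA with $n$ states, for which we have the upper bound $O(n^3\log^2n)$. The second is practical. The polynomial in Theorem 3 has high degree, because the algorithm uses a generic encoding of polynomial space. A more direct way to compute the products of linked blocks would be needed for an implementation.
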